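\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\hk}{\hat\kappa}
\newcommand{\tk}{\tilde\kappa}
\newcommand{\bk}{\bar\kappa}
\newcommand{\ip}[2]{\langle #1|#2\rangle}

\begin{document}
\title{\bf Power and Confidence Over Tangent Cones\\ Without Loglikelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
For i.i.d.\ observations and a differentiable real functional whose
tangent set is a convex cone, Rieder~(2014) determined the best
asymptotic power of one-sided tests and the best asymptotic confidence
probability of lower confidence limits. Both theorems, including
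attainment, are given a short, self-contained proof. One
characteristic function is computed, under the geometric mean of two
product measures. This computation and the Cauchy--Schwarz inequality
replace the loglikelihood expansion, Le~Cam's lemmas, and the appeal to
asymptotic testing theory.

\noindent{\sl AMS/MSC classification}: 62G20, 62F05.
\end{abstract}

\section{Introduction}
Let $x_1,\dots,x_n$ be independent observations with a common law from
a model~$\mathcal P$, and let $T\colon\mathcal P\to\R$ be the functional
of interest. Fix $P\in\mathcal P$, and write $L_2^0$ for the functions
in~$L_2(P)$ with mean zero. To each $g$ in a tangent
set~$\G\subset L_2^0$ there belong paths $(P_{g,s})_{s>0}$
in~$\mathcal P$ with
\begin{equation}\label{path}
 \sqrt{dP_{g,s}}=(1+\tfrac12 sg)\sqrt{dP}+o(s),\qquad s\downarrow0,
\end{equation}
the remainder being measured in the $L_2$-norm of root densities.
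The functional is assumed to have an influence
curve~$\kappa\in L_2(P)$, which means that along all these paths
\begin{equation}\label{diff}
 T(P_{g,s})=T(P)+s\ip\kappa g+o(s).
\end{equation}

Two cases are considered: (a)~$\G=\tilde\G$ is a convex cone, and
(b)~$\G=\bar\G$ is a linear space. The point of the closure of~$\G$
nearest to~$\kappa$ is called $\tk$ in case~(a), $\bk$ in case~(b), and
$\hk$ when both cases are meant. As in Rieder~(2014), we assume
$\hk\ne0$. We use only the following properties of the projection,
which are verified in the appendix:
\begin{equation}\label{proj}
 \ip\kappa\hk=\|\hk\|^2,\qquad
 \ip\kappa g\le\ip\hk g\quad\forall g\in\G,
 \quad\text{with equality in case (b).}
\end{equation}

For linear spaces, the bounds on power and confidence in terms
of~$\|\bk\|$ are classical; see Pfanzagl and Wefelmeyer~(1982) and van
der Vaart~(1998; Chapter~25). Rieder~(2014; Theorems~2.1 and~3.1)
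showed that over cones the one-sided bounds hold, and are sharp,
with~$\|\tk\|$. These two results are Theorems~\ref{T:test}
and~\ref{T:conf} below.

His proofs import the analytic work in four pieces: the expansion of
the loglikelihoods, mutual contiguity, Le~Cam's third lemma, and an
asymptotic Neyman--Pearson theorem (Rieder~1994; Corollary~3.4.2). The
expansion, in turn, is usually obtained from a Taylor formula for the
logarithm, a law of large numbers for the quadratic term, and a bound
on the largest summand. The other treatments known to us also rest on
this theory. Lehmann and Romano~(2005; Chapters~12 and~13) argue with
likelihood ratios, van der Vaart~(1998; Theorem~25.44) and
Ostrovski~(2013) with limit experiments. Arga\~naraz and
Escanciano~(2026), whose Appendix~F deals with cones, get their local
powers from the third lemma.

The present proof uses none of the four pieces. To show that the bounds
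are attained, one must in any case find the limit law of a normalized
sum under local alternatives~$Q_n^n$. We do this by characteristic
functions, and observe that one more term in the same calculation gives
the limit under the measure $\sqrt{dP^n\,dQ_n^n}$ as well
(Lemma~\ref{L:clt}). The limits under $P^n$, $Q_n^n$, and this third
measure are the three terms of a square, and the square vanishes. This
gives a linear inequality between the size and the power of arbitrary
tests, with a free parameter~$u$ (Lemma~\ref{L:pow}). Three choices
of~$u$ yield the power bound, the confidence bound, and the contiguity
needed for the remainder terms of estimators.

Apart from dominated convergence and the Cauchy--Schwarz inequality, we
rely only on textbook facts about weak convergence on the line: it
follows from convergence of Fourier transforms (L\'evy), is not affected
by terms that vanish in probability (Slutsky), and is uniform over
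intervals if the limit has no atoms (P\'olya).

\paragraph{Notation}
Inner product $\ip\cdot\cdot$ and norm $\|\cdot\|$ are those
of~$L_2(P)$, whose elements are represented by everywhere finite
functions. Indicators are written~$\I$. The standard normal law has
density~$\varphi$ and distribution function~$\Phi$, and
$\Phi(-u_\alpha)=\alpha$. We put
\[
 Z_n(h)=n^{-1/2}\sum_{i=1}^n h(x_i),\qquad P_{n,t,g}=P_{g,t/\sqrt n}.
\]
A sequence of probabilities $(Q_n)$ has \emph{direction} $f\in L_2^0$ if
\[
 \sqrt n\,\bigl(\sqrt{dQ_n}-\sqrt{dP}\,\bigr)\longrightarrow
 \tfrac12f\sqrt{dP}\qquad\text{in }L_2 .
\]
The constant sequence $P$ has direction~$0$. If $g\in\G$ and $t_n\to t$
in~$(0,\infty)$, then $(P_{n,t_n,g})$ has direction~$tg$
by~\eqref{path}, and by~\eqref{diff}
\begin{equation}\label{shift}
 \sqrt n\,\bigl(T(P_{n,t_n,g})-T(P)\bigr)\longrightarrow t\ip\kappa g.
\end{equation}

\section{One-Sided Tests}
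\subsection{Hypotheses and Power Bounds}
Fix $\alpha\in(0,1)$ and $c\in(0,\infty)$. Consider the sequences
$(Q_n)$ such that eventually $Q_n=P_{n,t,g}$, for some $t>0$ and some
path with tangent $g\in\G$. Such a sequence belongs to~$H$ if the limit
of $\sqrt n\,(T(Q_n)-T(P))$ is at most~$0$, and to~$K$ if it is at
least~$c$. By~\eqref{shift},
\[
 H:\ \ip\kappa g\le0,\qquad\qquad K:\ t\ip\kappa g\ge c.
\]
A test $\tau_n$ is a measurable function of $x_1,\dots,x_n$ with values
in~$[0,1]$.

\begin{Thm}[Rieder 2014]\label{T:test}
In both cases {\rm(a)} and~{\rm(b)}, all tests with
\begin{equation}\label{level}
 \limsup_n\int\tau_n\,dP^n\le\alpha
\end{equation}
satisfy
\begin{equation}\label{power}
 \inf_K\limsup_n\int\tau_n\,dQ_n^n\le
 \beta:=\Phi\Bigl(-u_\alpha+\frac c{\|\hk\|}\Bigr).
\end{equation}
The tests $\hat\tau_n=\I\bigl(Z_n(\hk)>\|\hk\|u_\alpha\bigr)$
fulfill~\eqref{level}, and
\begin{equation}\label{attain}
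 \inf_K\liminf_n\int\hat\tau_n\,dQ_n^n=\beta.
\end{equation}
In case~{\rm(b)}, they also fulfill
$\sup_H\limsup_n\int\hat\tau_n\,dQ_n^n\le\alpha$.
\end{Thm}

\subsection{Asymptotic Normality Under Geometric Means}
\begin{Lem}\label{L:clt}
Let $(Q_n)$ and $(Q_n')$ have directions $f$ and~$f'$, and let
$h\in L_2^0$. Then the image of the measure
$\sqrt{dQ_n^n\,dQ_n'^{\,n}}$ under~$Z_n(h)$ converges weakly to
\[
 e^{-\|f-f'\|^2/8}\;\N\bigl(\tfrac12\ip h{f+f'},\,\|h\|^2\bigr).
\]
In particular, the law of $Z_n(h)$ under~$Q_n^n$ tends to
$\N(\ip hf,\|h\|^2)$.
\end{Lem}

\begin{proof}
Let $\mu$ be a probability that dominates $P$ and all $Q_n$,~$Q_n'$.
Write the respective root densities as $\xi$, $\xi+a_n/\sqrt n$, and
$\xi+b_n/\sqrt n$, so that $a_n\to\frac12f\xi$ and
$b_n\to\frac12f'\xi$ in~$L_2(\mu)$. Fix $y\in\R$ and put
$e_n=\exp(iyh/\sqrt n\,)-1$. The Fourier transform at~$y$ of the image
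measure is the $n$th power of
\[
 \chi_n=\int(1+e_n)(\xi+a_n/\sqrt n\,)(\xi+b_n/\sqrt n\,)\,d\mu.
\]
The inner product of two unit vectors is one minus half their squared
distance. Hence
\begin{multline*}
 n(\chi_n-1)=-\tfrac12\int(a_n-b_n)^2\,d\mu+n\int e_n\,dP\\
 +\int\sqrt n\,e_n\xi\,(a_n+b_n)\,d\mu+\int e_na_nb_n\,d\mu.
\end{multline*}
The first term tends to $-\|f-f'\|^2/8$. The others are handled by
dominated convergence. The second tends to $-y^2\|h\|^2/2$, because $h$
has mean zero and $n(e_n-iyh/\sqrt n\,)\to-y^2h^2/2$ with
majorant~$y^2h^2/2$. The third tends to $iy\ip h{f+f'}/2$, because
$\sqrt n\,|e_n|\le|yh|$ and so $\sqrt n\,e_n\xi\to iyh\xi$
in~$L_2(\mu)$. The fourth tends to~$0$, because $a_nb_n$ converges
in~$L_1(\mu)$, $|e_n|\le2$, and $e_n\to0$ pointwise.

Thus $\chi_n^n$ tends to the exponential of the sum of these limits,
which is the Fourier transform of the asserted measure. L\'evy's
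theorem, applied after division by the total masses (the case $y=0$),
completes the proof.
\end{proof}

\subsection{An Inequality Between Size and Power}
\begin{Lem}\label{L:pow}
Let $(Q_n)$ have direction~$f$, and put $\sigma=\|f\|$. For every
$u\in\R$ and every sequence of tests, with $k=e^{\sigma u-\sigma^2/2}$,
\begin{equation}\label{key}
 \int\tau_n\,dQ_n^n-\Phi(\sigma-u)\le
 k\Bigl(\int\tau_n\,dP^n-\Phi(-u)\Bigr)+o(1).
\end{equation}
\end{Lem}

\begin{proof}
Write $f=\sigma h$ with $h\in L_2^0$ and $\|h\|=1$; if $f=0$, take
$h=\hk/\|\hk\|$. Let $p_n$ and~$q_n$ be densities of $P^n$ and~$Q_n^n$
with respect to a common measure, which we omit from the integrals. Put
$\psi=\varphi(\cdot-\sigma)$. By Lemma~\ref{L:clt}, the images of $p_n$,
$q_n$, and $\sqrt{p_nq_n}$ under~$Z_n(h)$ converge weakly to the
measures with Lebesgue densities
\[
 \varphi,\qquad\psi,\qquad
 e^{-\sigma^2/8}\varphi(\cdot-\sigma/2)=\sqrt{\varphi\psi}.
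\]
The function $w=\psi/(\varphi+\psi)$ is continuous and nondecreasing,
with values in~$(0,1)$. Put $w_n=w(Z_n(h))$. Expanding the square and
taking the three limits, we get
\[
 \int\Bigl(\sqrt{(1-w_n)q_n}-\sqrt{w_np_n}\Bigr)^2\longrightarrow
 \int_\R\Bigl(\sqrt{(1-w)\psi}-\sqrt{w\varphi}\Bigr)^2dz=0.
\]
The sum of the two roots on the left has $L_2$-norm at most~$2$. So, by
Cauchy--Schwarz, the difference of their squares vanishes in~$L_1$:
\begin{equation}\label{post}
 \int\bigl|q_n-w_n(p_n+q_n)\bigr|\longrightarrow0.
\end{equation}

Now let $\tau_n^*=\I(Z_n(h)>u)$, so that
$(\tau_n^*-\tau_n)(w_n-w(u))\ge0$. As $w(u)=k/(1+k)$, we have
$q_n-kp_n=(1+k)\bigl(q_n-w(u)(p_n+q_n)\bigr)$, and \eqref{post} gives
\begin{multline}\label{gap}
 \int(\tau_n^*-\tau_n)(q_n-kp_n)\\
 =(1+k)\int|\tau_n^*-\tau_n|\,|w_n-w(u)|\,(p_n+q_n)+o(1).
\end{multline}
The last integral is nonnegative. Since $\int\tau_n^*p_n\to\Phi(-u)$ and
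$\int\tau_n^*q_n\to\Phi(\sigma-u)$, this proves~\eqref{key}.
\end{proof}

\subsection{Derivation of the Power Bounds}
\begin{proof}[Proof of Theorem~\ref{T:test}]
Take $g\in\G$ with $\ip\kappa g>0$, and $t=c/\ip\kappa g$. Then
$(P_{n,t,g})\in K$. By \eqref{level} and \eqref{key} with $u=u_\alpha$,
\[
 \limsup_n\int\tau_n\,dP_{n,t,g}^n\le
 \Phi\Bigl(-u_\alpha+\frac{c\,\|g\|}{\ip\kappa g}\Bigr).
\]
As $g\to\hk$, the right side tends to~$\beta$ by~\eqref{proj}. This
proves~\eqref{power}.

By Lemma~\ref{L:clt}, $\int\hat\tau_n\,dP^n\to\alpha$, and for all
$g\in\G$ and $t>0$,
\[
 \int\hat\tau_n\,dP_{n,t,g}^n\longrightarrow
 \Phi\Bigl(-u_\alpha+\frac{t\ip\hk g}{\|\hk\|}\Bigr).
\]
On~$K$ we have $t\ip\hk g\ge t\ip\kappa g\ge c$, so the limit is at
least~$\beta$. With~\eqref{power}, this gives~\eqref{attain}. On~$H$ in
case~(b) we have $\ip\hk g=\ip\kappa g\le0$, so the limit is at
most~$\alpha$.
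\end{proof}

\begin{Rem}
The use of~\eqref{proj}, with $g$ approaching~$\hk$, is taken from
Rieder~(2014). The conclusions of the two lemmas also follow from
Le~Cam's theory: the case $Q_n=Q_n'$ of Lemma~\ref{L:clt} is the
familiar consequence of the third lemma, and \eqref{post} expresses the
asymptotic sufficiency of the score sum (Le~Cam~1986).

Several known ideas enter our derivation of them. Pollard~(1997)
stressed that the unit length of root densities supplies second order
terms. Limits of inner products of product vectors are standard for
pure quantum states; see Demkowicz-Dobrza\'nski et al.~(2020;
Section~4.2). The vanishing square is an asymptotic form of the fact
that a statistic which preserves the Hellinger affinity of two laws is
sufficient for them; see Liese~(2012) for criteria of this kind. The
sign argument in~\eqref{gap} is that of Neyman and Pearson. What we
have not seen elsewhere is the direct passage from \eqref{path}
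to~\eqref{key} through Lemma~\ref{L:clt}.
\end{Rem}

\subsection{Uniqueness of the Optimal Tests}
This subsection is not needed for the two theorems. It shows that the
integral dropped from~\eqref{gap} also yields the uniqueness assertion
of Rieder~(2014; Proposition~2.7).

\begin{Prop}
If $(\tau_n)$ satisfies~\eqref{level} and
$\inf_K\liminf_n\int\tau_n\,dQ_n^n=\beta$, then
$\tau_n-\hat\tau_n\to0$ in $P^n$-probability.
\end{Prop}

\begin{proof}
Let $\ell(x)=1/(1+e^{-x})$. For direction~$f$ and $u=u_\alpha$, the
variable $w_n-w(u)$ in~\eqref{gap} equals
\[
 d_n(f)=\ell\bigl(Z_n(f)-\tfrac12\|f\|^2\bigr)
       -\ell\bigl(u_\alpha\|f\|-\tfrac12\|f\|^2\bigr).
\]
Put $D_n(f)=\int\bigl[(1-\tau_n)\,d_n(f)_++\tau_n\,d_n(f)_-\bigr]dP^n$.
If $f=cg/\ip\kappa g$ with $g\in\G$ and $\ip\kappa g>0$, then
\eqref{gap} and the assumptions give
\[
 \limsup_nD_n(f)\le\Phi(\|f\|-u_\alpha)-\beta.
\]
Let $g\to\hk$. Then $f\to f_0=c\hk/\|\hk\|^2$, and the right side tends
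to~$0$. Moreover $D_n(f)\to D_n(f_0)$ uniformly in~$n$, since $\ell$ is
Lipschitz and $\int|Z_n(f-f_0)|\,dP^n\le\|f-f_0\|$. Therefore
\[
 \int|\hat\tau_n-\tau_n|\,|d_n(f_0)|\,dP^n=D_n(f_0)\longrightarrow0.
\]
The claim follows, because the law of $|d_n(f_0)|$ under~$P^n$ has a
weak limit without mass at zero.
\end{proof}

\section{Confidence Limits}
Let $(S_n)$ be any sequence of estimators, and put
$R_n=\sqrt n\,(S_n-T(P))$. The lower confidence limit $S_n-t/\sqrt n$
lies below~$T(P)$ exactly if $R_n<t$. Given tangents $g_m\in\G$, with
their paths, we consider two conditions on the median bias, each
required for all sequences $t_n\to t$ in~$(0,\infty)$:
\begin{align}
 \liminf_m\liminf_nP_{n,t_n,g_m}^n\bigl\{S_n\ge T(P_{n,t_n,g_m})\bigr\}
   &\ge\tfrac12,\label{med+}\\
 \liminf_m\liminf_nP_{n,t_n,g_m}^n\bigl\{S_n\le T(P_{n,t_n,g_m})\bigr\}
   &\ge\tfrac12.\label{med-}
\end{align}

\begin{Thm}[Rieder 2014]\label{T:conf}\leavevmode
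\begin{enumerate}
\item[\rm(a)] Let $\G$ be a convex cone, and let \eqref{med+} hold for
some sequence of tangents tending to~$\tk$. Then, whenever $t_n\to t$
in~$(0,\infty)$,
\begin{equation}\label{one}
 \limsup_nP^n\{R_n<t_n\}\le\Phi\Bigl(\frac t{\|\tk\|}\Bigr).
\end{equation}
\item[\rm(b)] Let $\G$ be a linear space, let \eqref{med+} hold for some
sequence of tangents tending to~$\bk$, and \eqref{med-} for some
sequence tending to~$-\bk$. Then, whenever $t_n'\to t'$ and
$t_n''\to t''$ in~$(0,\infty)$,
\begin{equation}\label{two}
 \limsup_nP^n\{-t_n'<R_n<t_n''\}\le
 \Phi\Bigl(\frac{t''}{\|\bk\|}\Bigr)-\Phi\Bigl(-\frac{t'}{\|\bk\|}\Bigr).
\end{equation}
\end{enumerate}
In both cases the bound is attained by every estimator sequence with
\begin{equation}\label{linear}
 R_n=Z_n(\hk)+o_{P^n}(1).
\end{equation}
That is, such a sequence meets the respective median conditions, and
\begin{equation}\label{unif}
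 P^n\{-t'<R_n<t''\}\longrightarrow
 \Phi\Bigl(\frac{t''}{\|\hk\|}\Bigr)-\Phi\Bigl(-\frac{t'}{\|\hk\|}\Bigr)
\end{equation}
uniformly in $-\infty\le-t'<t''\le\infty$.
\end{Thm}

\begin{proof}
(a) Fix $s>t/\|\tk\|^2$. By~\eqref{proj}, $s\ip\kappa{g_m}>t$ for all
large~$m$. For each such~$m$, \eqref{shift} shows that
\[
 \{S_n\ge T(P_{n,s,g_m})\}\subset\{R_n\ge t_n\}
 \qquad\text{for all large }n.
\]
Apply~\eqref{key} to $Q_n=P_{n,s,g_m}$ and $\tau_n=\I(R_n\ge t_n)$, with
$u$ equal to $\sigma_m=s\|g_m\|$. This gives
\begin{multline*}
 \liminf_nP_{n,s,g_m}^n\bigl\{S_n\ge T(P_{n,s,g_m})\bigr\}-\tfrac12\\
 \le e^{\sigma_m^2/2}
 \Bigl(\liminf_nP^n\{R_n\ge t_n\}-\Phi(-\sigma_m)\Bigr).
\end{multline*}
Let $m\to\infty$. By~\eqref{med+}, we obtain
$\liminf_nP^n\{R_n\ge t_n\}\ge\Phi(-s\|\tk\|)$. Letting
$s\downarrow t/\|\tk\|^2$ proves~\eqref{one}.

(b) A linear space is a convex cone, and $-\kappa$ projects to~$-\bk$.
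So part~(a) applies to $(S_n,T)$ and, by~\eqref{med-}, to $(-S_n,-T)$.
It bounds the upper limits of $P^n\{R_n<t_n''\}$ and $P^n\{R_n>-t_n'\}$
by $\Phi(t''/\|\bk\|)$ and $\Phi(t'/\|\bk\|)$, respectively. The
probability in~\eqref{two} is the sum of these two probabilities minus
one, and \eqref{two} follows.

It remains to prove attainment. Assume~\eqref{linear}, and let
$Q_n=P_{n,t_n,g}$ with $g\in\G$ and $t_n\to t$ in~$(0,\infty)$. If
$P^n(A_n)\to0$, then \eqref{key} gives
$\limsup_nQ_n^n(A_n)\le\Phi(t\|g\|-u)$ for every~$u$, hence
$Q_n^n(A_n)\to0$. So the remainder in~\eqref{linear} vanishes in
$Q_n^n$-probability too. By Lemma~\ref{L:clt} and~\eqref{shift}, the law
of $\sqrt n\,(S_n-T(Q_n))$ under~$Q_n^n$ tends to
\[
 \N\bigl(t\ip{\hk-\kappa}g,\,\|\hk\|^2\bigr).
\]
By~\eqref{proj}, the mean is nonnegative, and it is zero in case~(b).
Thus \eqref{med+}, and in case~(b) also~\eqref{med-}, holds for every
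sequence of tangents. Finally, the law of~$R_n$ under~$P^n$ tends to
$\N(0,\|\hk\|^2)$, and P\'olya's theorem gives~\eqref{unif}.
\end{proof}

\begin{Rem}
Bounding the concentration of an estimator by using it as a test goes
back to Bahadur~(1964) and Pfanzagl~(1970), and is also the method of
Rieder~(2014). Since \eqref{key} holds for all tests, whatever their
size, we do not have to exchange the roles of $P^n$ and~$Q_n^n$ or pass
to subsequences. Conditions \eqref{med+} and~\eqref{med-} were used
only for constant sequences~$t_n$.
\end{Rem}

\section{Appendix}
We verify the standard relations~\eqref{proj}. The closure of~$\G$ is a
convex cone. For $g\in\G$, the function
$s\mapsto\|\kappa-\hk-sg\|^2$ therefore has its minimum over
$[0,\infty)$ at $s=0$. Its derivative there, $2\ip{\hk-\kappa}g$, must
be nonnegative. In case~(b) this applies to~$-g$ as well, which gives
equality. With $\hk$ in the place of~$g$, the point $s=0$ is a minimum
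over $[-1,\infty)$, so that $\ip{\hk-\kappa}\hk=0$.

\section*{References}
\begin{list}{}{\leftmargin2em\itemindent-2em\itemsep0pt}
\item Arga\~naraz, F. and Escanciano, J.\,C. (2026): When is
 Neyman-orthogonal inference feasible? Existence and relevance.
 arXiv:2303.11418, version of September 2026.
\item Bahadur, R.\,R. (1964): On Fisher's bound for asymptotic
 variances. {\sl Ann.\ Math.\ Statist.} {\bf35}, 1545--1552.
\item Demkowicz-Dobrza\'nski, R., G\'orecki, W. and Gu\c t\u a, M.
 (2020): Multi-parameter estimation beyond quantum Fisher information.
 arXiv:2001.11742.
\item Le Cam, L. (1986): {\sl Asymptotic Methods in Statistical Decision
 Theory.} Springer, New York.
\item Lehmann, E.\,L. and Romano, J.\,P. (2005): {\sl Testing
 Statistical Hypotheses,} 3rd ed. Springer, New York.
\item Liese, F. (2012): $\phi$-divergences, sufficiency, Bayes
 sufficiency, and deficiency. {\sl Kybernetika} {\bf48}, 690--713.
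\item Ostrovski, V. (2013): Semiparametric testing of statistical
 functionals revisited. arXiv:1311.1893.
\item Pfanzagl, J. (1970): On the asymptotic efficiency of median
 unbiased estimates. {\sl Ann.\ Math.\ Statist.} {\bf41}, 1500--1509.
\item Pfanzagl, J. and Wefelmeyer, W. (1982): {\sl Contributions to a
 General Asymptotic Statistical Theory.} Lecture Notes in
 Statistics~13. Springer, New York.
\item Pollard, D. (1997): Another look at differentiability in quadratic
 mean. In {\sl Festschrift for Lucien Le Cam,} 305--314. Springer, New
 York.
\item Rieder, H. (1994): {\sl Robust Asymptotic Statistics.} Springer,
 New York.
\item Rieder, H. (2014): One-sided confidence about functionals over
 tangent cones. arXiv:1412.1701; manuscript dated 2002.
\item van der Vaart, A.\,W. (1998): {\sl Asymptotic Statistics.}
 Cambridge University Press.
\end{list}
\end{document}
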